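# Randomized discontinuation against all adaptive trials: a sharp factor of four for weak signals, and optimal designs for rare responders in a Gaussian Gompertz model

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized discontinuation design treats all patients, selects some of them, and randomizes these between continuing and stopping the agent. We compare it with every adaptive trial whose test is valid by randomization.

For bounded follow-up, and a specified alternative under which one patient carries little information, we find the asymptotically least expected cost at given level and power. No parametric form is assumed for the disease process. A discontinuation design in which the agent may later be resumed costs asymptotically at most four times this minimum, and four is best possible. In the absence of carry-over, the classical design with $4n$ patients and doubled follow-up is asymptotically as powerful as any trial with $n$ patients, simultaneously over a smooth family of local alternatives.

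We then consider Gompertzian tumor growth with Gaussian heterogeneity and a fraction $\varepsilon\to0$ of responders having a fixed effect. When follow-up is of order $\log(1/\varepsilon)$, the classical design with Fisher's test attains the optimal cost exponent. When follow-up is unlimited but costly, the least cost is $\varepsilon^{-2}$ up to constants with no change of treatment, and $\varepsilon^{-1}(\log 1/\varepsilon)^{1+o(1)}$ with one change. Without restrictions it is asymptotic to a constant times $\varepsilon^{-1}$. The constant is attained by a schedule of open treatment, discontinuation and rechallenge.

## 1 Introduction

Rosner, Stadler and Ratain (2002) proposed the randomized discontinuation design (RDD) for cytostatic agents, whose effect is easily confused with slow natural growth. Trippa (2008, Chapter 4) treats its tuning as a decision problem; see also Trippa, Rosner and Müller (2012). Tumors follow Gompertzian diffusions with patient-specific parameters. Enrolment, randomization and follow-up have costs, and the final test must be valid without reference to the prior. The sample size and the lengths of the two stages are then optimized by simulation.

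The optimization takes place inside one family of designs, and leaves open whether the family is a good one. Kopec, Abrahamowicz and Esdaile (1993), Capra (2004), Fedorov and Liu (2005) and Freidlin and Simon (2005) compare the RDD with the two-arm trial, with conclusions that depend on the scenario. But an investigator could also use crossovers, repeated randomizations, several rounds of selection, or rules that move resources between patients. To our knowledge there is no bound on what all these possibilities could save.

This paper gives such bounds, together with designs that attain them.

1. For bounded follow-up and a specified weak signal, the least cost over all adaptive trials is asymptotically the solution of a one-patient problem (Theorem 1).
2. In the same setting, an RDD that allows the agent to be resumed is within a factor four of the optimum. This is sharp, while the two-arm trial can lose an arbitrarily large factor (Theorem 2).
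3. Without carry-over, the factor four in sample size holds for the classical RDD with doubled follow-up, uniformly over smooth local alternatives (Theorem 3).
4. In a Gaussian Gompertz model, every treatment schedule is dominated in information and cost by one that starts with an open stage. We determine the least costs when responders are rare (Theorems 4–6).

Several ingredients are known. The lower bounds use the change of measure of Chernoff (1959), and Theorem 1 uses the sequential test of Wald (1947). Its information measure is a quadratic analogue of directed information (Massey, 1990) per unit cost (Verdú, 1990). Grünwald, Henzi and Lardy (2024) relate test martingales for a single randomization to conditional mutual information. Armstrong (2022) gives efficiency bounds for adaptive allocation of one treatment per subject, and Cheng and Wu (1980) study optimal non-adaptive crossover designs. In our problem each patient is a controlled process, and the natural course of the disease is unrestricted under the null hypothesis. Work related to Theorems 4–6 is credited after their statements.

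Section 2 defines the problem. Section 3 contains the general results and Section 4 treats tumor growth. Section 5 discusses limitations, and the proofs are collected in Section 6.

## 2 Decisional problem

A patient is seen at visits $t=1,2,\dots$. In the period before visit $t$ the patient receives the agent ($a_t=1$) or the control ($a_t=0$). An outcome $Y_t$ in a standard Borel space is then recorded. We write $y^t=(y_1,\dots,y_t)$.

A *model* $P$ is a family of kernels $p_t(dy_t\mid y^{t-1},a^t)$, applied independently to all patients. The kernels may express heterogeneity, time trends and carry-over.

**Definition 1.** A *trial* proceeds in steps. At each step it either stops and decides whether to reject, or it chooses a new or already enrolled patient, assigns that patient's next treatment and observes the outcome. All choices are measurable functions of the past and of a random seed. The number of steps is bounded by an arbitrary constant. The trial has *horizon* $T$ if no patient has more than $T$ visits.

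The trial has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever the outcomes form a fixed array $(y_{it})$ that does not react to treatment. This is the guarantee given by Fisher's exact test in a randomized trial.

Following Trippa (2008), we take the cost to be
$$c_1N+c_2N_0+c_3V,\qquad c_1>0,\quad c_2,c_3\ge0 .$$
Here $N$ patients are enrolled, $N_0$ of them spend some period off the agent, and $V$ is the total number of visits.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and put
$$d=(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha}.$$
Let $K$ be the infimum of the expected cost under $P$, over trials with the given horizon, level $\alpha$ and power at least $1-\beta$ at $P$. Let $K_j$ be the same infimum when no patient changes treatment more than $j$ times. Thus $K_0$ covers all two-arm trials, however adaptive.

A *protocol* $w$ is a rule for one patient. From a seed and the patient's past outcomes it determines the treatments $A_t$ and the number of visits $\tau\ge1$. A *regime* is a protocol that does not use its seed, so that its treatments and its stopping rule are functions of the outcomes alone.

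**Definition 2.** The *discontinuation protocol* built on a regime $\pi$ gives the agent openly until $\pi$ either ends follow-up or first prescribes the control. In the second case one fair coin is tossed. On heads the patient follows $\pi$, which may later resume the agent. On tails the patient stays on the agent. In both arms follow-up ends according to the stopping rule of $\pi$.

Let $K_D$ be the least cost when patients are enrolled one after another and all complete the same discontinuation protocol, each with a fresh coin. Only the protocol, the end of enrolment and the final decision are free.

The *classical RDD* has a fixed sample size and an open stage of $T_1$ periods. Eligible patients are then assigned by fair coins to $T_2$ periods on the agent or $T_2$ periods off it.

## 3 The least cost and the factor four

### 3.1 The least cost

Fix the horizon $T$ and the unit costs. For $a\in\{0,1\}^T$ let $P^a$ be the law of the outcomes under the treatment sequence $a$, and let $R=P^{(1,\dots,1)}$. Assume $P^a\ll R$. Let $L^a_t$ be the density of the first $t$ outcomes, which depends on $a$ only through $a^t$, and put $L_0^a=1$.

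We consider a sequence of models, with its index suppressed, such that
$$\rho:=\max_aE_R|L_T^a-1|^3=o(\chi^2),\qquad \chi^2:=\max_aE_R(L^a_T-1)^2\in(0,\infty). \tag{W}$$
This *weak signal* condition implies $\chi\to0$, because $\chi^3\le\rho$. In the model of Section 4, with $T$ fixed, it holds for a vanishing effect and also for a fixed effect in a vanishing fraction of patients.

Given a protocol $w$, let $\mathbb E$ denote expectation when the outcomes are drawn from $R$, regardless of treatment. Let $c(w)$ be the expected cost of one patient under $\mathbb E$.

For a function $g_t(A^t,Y^t)$, let $\bar g_t(y^t)$ be its average over the seed, given $\tau\ge t$, when the outcomes are frozen at $y$. We put $\bar g_t=0$ if the conditioning event has probability zero. With $D_t=L^A_t-L^A_{t-1}$, define
$$J(w)=\sum_{t=1}^T\mathbb E\big[1\{\tau\ge t\}\,(D_t-\bar D_t)^2\big]. \tag{1}$$
The subtracted term is the part of the signal that a different natural history could explain.

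**Theorem 1 (Least cost).** *Fix $T$, the unit costs, $\alpha$ and $\beta$. Along any sequence of models satisfying (W),*
$$K\sim\frac{2d}{\mathcal C},\qquad \mathcal C=\sup_w\frac{J(w)}{c(w)} .$$
*This cost is attained asymptotically by giving the same protocol to successive patients and using a sequential test. Likewise $K_D\sim2d/\mathcal C_D$, where $\mathcal C_D$ is the supremum over discontinuation protocols.*

Against a specified weak signal, therefore, nothing is gained to first order by letting one patient's treatment or follow-up depend on the data of the others.

### 3.2 Efficiency of discontinuation

**Theorem 2 (The factor four).** *Under the assumptions of Theorem 1,*
$$\limsup K_D/K\le4 .$$
*This remains true if the discontinuation trial pays $c_2$ for every patient who reaches the coin.*

*Conversely, let $T$ be even, $c_2=c_3=0$ and $\eta>0$. There is a sequence of models of the form (2) below, satisfying (W), for which $\liminf K_D/K>4-\eta$ and $\liminf K_0/K>1/\eta$.*

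The constant does not depend on the number of periods, the unit costs or the disease process.

### 3.3 The classical design under a prior

The protocol in Theorem 2 is tuned to one alternative and may resume the agent. Both features can be removed in the following class of models.

A model has *no carry-over* if each patient has a latent type, given which the outcomes are independent and the law of $Y_t$ depends only on the type and on $a_t$. This also excludes time trends under the alternative. They remain allowed under the null hypothesis.

**Theorem 3 (Uniform comparison).** *Let $P_\vartheta$, for $\vartheta$ in a subset of $\mathbb R^p$ containing $0$, be models with no carry-over, and let treatment have no effect at $\vartheta=0$. Consider the classical RDD with $T_1=T_2=T$ in which every patient is eligible. Assume that in each arm the law of the $2T$ outcomes is differentiable in quadratic mean at $0$, with a centered score.*

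*For each $n$, take any level $\alpha$ trial with horizon $T$ and at most $n$ patients, and let $\Pi_n(\vartheta)$ be its power. Then this RDD with $4n$ patients has a test of level $\alpha$ whose power $\Pi_n'$ satisfies*
$$\liminf_{n\to\infty}\ \inf_{|\vartheta|\le H/\sqrt n}\ \big(\Pi'_n(\vartheta)-\Pi_n(\vartheta)\big)\ge0\qquad\text{for every }H<\infty .$$

Only the test depends on the competitor; the design does not. The comparison carries over to the expected benefit of rejection, for any bounded nonnegative benefit and any priors under which $\sqrt n\,\vartheta$ is tight.

## 4 Tumor growth model

Let the tumor volume solve $dX=(gX-bX\log X)\,dt+\sigma X\,dW$. The growth parameter $g$ varies between patients and is lowered during treatment. At equally spaced visits, with the spacing as time unit, the variables $\log X_t-e^{-b}\log X_{t-1}$ are independent and Gaussian given the patient's parameters. Their mean is affine in $g$.

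We take $b$ and $\sigma$ common and known, the initial volume uninformative, and the untreated growth parameter Gaussian. This is more special than the hierarchical model of Trippa (2008). After an affine normalization,
$$Y_t=\mu-\theta a_t+Z_t,\qquad \mu\sim N(0,1/s),\quad Z_t\sim N(0,1), \tag{2}$$
where $\mu$, the patient's effect $\theta$ and the $Z_t$ are independent. The parameter $s>0$ is the ratio of the noise variance in one period to the variance between patients.

### 4.1 The most informative schedules

A protocol is *three-phase* if its treatments have the following form, with follow-up allowed to end at any visit.

1. The agent is given for $\nu\ge\lceil s\rceil$ periods, where $\nu$ may be chosen sequentially.
2. It is withdrawn for $\nu+1-\lceil s\rceil$ periods.
3. It is then given in every second period, starting at once.

**Theorem 4 (Complete class).** *In model (2), for every protocol $w$ there are a three-phase protocol $w'$ and a reconstruction rule, neither involving $\theta$, with the following properties.*

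- *For every $\theta$, the rule turns the seed and record of $w'$ into a record with the law produced by $w$.*
- *The two records have the same number of visits.*
- *The agent is withdrawn under $w'$ only if it is withdrawn in the reconstructed record.*

*If the last property is not required, one can take $\nu=\lceil s\rceil$.*

Thus $w'$ is at least as informative about $\theta$ as $w$, and costs no more. When $c_2=0$, an open stage of $\lceil s\rceil$ periods is optimal whatever the distribution of the effects.

The theorem concerns information and cost only. Validity by randomization is supplied separately in Theorem 6. The proof is a time change, in the spirit of the comparisons of sequential experiments in Greenshtein (1996) and Liang, Mu and Syrgkanis (2022).

### 4.2 Rare responders

Now let $\theta=\delta>0$ with probability $\varepsilon$, and $\theta=0$ otherwise. We keep $\delta$, $s$, $\alpha$, $\beta$ and the unit costs fixed, and let $\varepsilon\to0$.

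**Theorem 5 (Limited follow-up).** *In this model, suppose that the horizon satisfies $\delta^2T/(8\log(1/\varepsilon))\to r\in(0,\infty)$. Then $K=\varepsilon^{-\gamma(r)+o(1)}$, where*
$$\gamma(r)=\begin{cases}2-2r,& r\le1/3,\\ (1+r)^2/(4r),&1/3\le r\le1,\\ 1,&r\ge1.\end{cases}$$
*The exponent is attained by a classical RDD with $T_1=T_2=\lfloor T/2\rfloor$ and Fisher's exact test. A patient is eligible if the first-stage mean of $Y$ is at most $0$. The endpoint is whether the second-stage mean exceeds $x\delta$, where $x$ is the point of $[1,2]$ nearest to $(1+r)/(2r)$.*

The curve $\gamma$ is a reparametrization of the detection boundary for sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004). The new assertions are that no adaptive trial improves on it, and that the design used in practice reaches it with a randomization test.

For unlimited follow-up, let $c_0(w)$ be the expected cost of a non-responder, and let $P_1^w$ denote probability for a responder. Define
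$$\kappa=\inf_w\frac{c_0(w)}{P_1^w(\tau=\infty)} . \tag{3}$$

**Theorem 6 (Unlimited follow-up).** *In the same model, let the horizon be unrestricted and $c_3>0$. Then $0<\kappa<\infty$, and*
$$K_0\asymp\varepsilon^{-2},\qquad K_1=\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{1+o(1)},\qquad K\sim(1-\alpha-\beta)\,\kappa\,\varepsilon^{-1}.$$
*The rate for $K_1$ is attained by a classical RDD with Fisher's test. The infimum in (3) may be restricted to three-phase protocols. The constant for $K$ is attained by screening patients with such protocols and randomizing only those who remain under follow-up for a long time.*

The factor $1-\alpha-\beta$ comes from spending the permitted errors before any patient is enrolled. At cost $(\kappa+o(1))/\varepsilon$, both error probabilities can be made to tend to zero.

Costs of order $1/\varepsilon$ are familiar from the search for an atypical sequence among many (Lai et al., 2011; Jamieson, Haas and Recht, 2016). Here a responder can also be mistaken for a patient with a slowly growing tumor. One change of treatment removes almost all of the resulting loss, and further changes are needed to remove the rest.

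## 5 Discussion

Under the stated assumptions, the search for a good trial can be confined to discontinuation designs at a known price. The results also separate the roles of the stages in the Gaussian model. Continuous treatment is most informative while noise dominates the differences between patients. Afterwards it is better to compare a patient with himself or herself.

Theorems 1–3 are asymptotic in power and cost, although the level is guaranteed in every finite sample. Some weak signal condition is needed in Theorem 2. One coin per patient cannot give a p-value below $2^{-N}$, whereas many randomized periods can. The argument for the factor four does not favor the agent over the control, and when $c_2=0$ it applies equally to a run-in on the control. Theorem 3 doubles the follow-up, and we do not know whether its constant is sharp.

All results concern the detection of activity, which is the purpose of a phase II trial. They do not concern estimation of the average benefit. An analogue of Theorem 4 for non-Gaussian heterogeneity, or for patient-specific $b$, remains open.

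## 6 Appendix

### Two lemmas

Put $f(x)=x\log x-x+1$. For $x\ge-1$ and $1<q\le2$,
$$f(1+x)\le\tfrac12x^2+\tfrac12|x|^3,\qquad f(1+x)\le x^2,\qquad f(1+x)\le C_q|x|^q. \tag{4}$$

A law $Q$ of outcome sequences is regarded as a model in which treatment has no effect. Let $\mathrm{KL}(w)$ be the Kullback–Leibler divergence of one patient's record under $P$ from that under $Q$, when protocol $w$ is used.

**Lemma A.** *For a trial run under $P$ with $EN>0$, there is a protocol $\bar w$ with the following properties.*

- *The expected sum over patients of a function of the patient's record and latent type is $EN$ times its expectation under $\bar w$.*
- *The protocol inherits any bound on the horizon or on the number of changes of treatment.*
- *For every $Q$, the divergence between the laws of the whole trial under $P$ and $Q$ is $EN\cdot\mathrm{KL}(\bar w)$.*

*If the trial has level $\alpha$ and power at least $1-\beta$, then*
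$$d\le EN\cdot \mathrm{KL}(\bar w). \tag{5}$$

*Proof.* Number the patients in order of enrolment, and generate each from a separate source of randomness. Fix the seed and the sources of all patients other than $i$. This determines whether $i$ is enrolled, and makes the treatments and stopping of $i$ functions of that patient's past outcomes. Hence, given enrolment, $i$ follows a protocol $w_i$. Mixing the $w_i$ with weights $P(N\ge i)/EN$ gives $\bar w$ and the first two properties.

The likelihood ratio of the trial is the product of those of its patients, which gives the third. Under $Q$ the outcomes form an array independent of the seed, so the rejection probability is at most $\alpha$. The data processing inequality gives (5). ∎

**Lemma B.** *Suppose each of $N$ patients is eligible with probability at least $1/2$, and eligible patients are assigned by fair coins. Let $p_1>p_0$ be the probabilities of being eligible and reaching a binary endpoint under the two assignments. The one-sided Fisher test has power at least $1-\beta$ once $N(p_1-p_0)^2/p_1$ exceeds a constant depending only on $\alpha$ and $\beta$.*

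*Proof.* Let $F$ be the total number of endpoints. The hypergeometric variance is at most $F$. By Chebyshev's inequality, the test rejects if the count in arm 1 exceeds its hypergeometric mean by more than $\sqrt{F/\alpha}$.

This excess is $n_1n_0/(n_1+n_0)$ times the difference of the observed proportions, where $n_1,n_0$ are the arm sizes. Both sizes exceed $N/5$ with probability tending to one as $N\to\infty$. Given such sizes, the excess has mean at least $N(p_1-p_0)/10$ and variance at most $2Np_1$. Also $EF\le Np_1$. The inequalities of Chebyshev and Markov finish the proof. ∎

### Proof of Theorem 1

All estimates below are uniform in $w$. Write $L_\tau=L^A_\tau$. This is the density of the patient's seed and record under $P$, relative to $\mathbb E$.

Since $|D_t|\le\sum_a(|L^a_t-1|+|L^a_{t-1}-1|)$, the variable $1\{\tau\ge t\}D_t$ has second moment $O(\chi^2)$ and third absolute moment $O(\rho)$. On $\{\tau\ge t\}$ we have $\bar D_t=\mathbb E(D_t\mid Y^t,\tau\ge t)$, so the same bounds hold for $1\{\tau\ge t\}\bar D_t$. In particular $J(w)=O(\chi^2)$. The cost of a patient lies between two positive constants, so its expectation under $P$ is $c(w)(1+o(1))$.

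The function $\bar D_t$ is an average of the differences $L^a_t-L^a_{t-1}$, with weights depending only on $y^{t-1}$. It is therefore a martingale difference under $R$. It follows that
$$X=\sum_t1\{\tau\ge t\}(D_t-\bar D_t)$$
is a sum of martingale differences for the filtration of the seed and the outcomes. Hence
$$\mathbb EX^2=\mathbb E[(L_\tau-1)X]=J(w). \tag{6}$$

Consider the discontinuation protocol built on $\pi$, with its coin tossed in advance. Stopping depends only on the outcomes, so the coin remains fair given $Y^t$ and $\tau\ge t$. On tails $D_t=0$. Therefore
$$J=\tfrac14E_R(L^\pi_\tau-1)^2, \tag{7}$$
where $L^\pi_\tau$ is the density for the regime $\pi$. Taking for $\pi$ the sequence $a$ that defines $\chi^2$, with $\tau=T$, shows that $\mathcal C\asymp\mathcal C_D\asymp\chi^2$.

Choose $\eta\to0$ so slowly that $\rho/\eta=o(\chi^2)$. Let $[x]$ denote $x$ clipped to $[-\eta,\eta]$, and note that $(x-[x])^2\le|x|^3/\eta$.

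*Lower bound.* Given a trial, take $w=\bar w$ from Lemma A and put
$$H_t=[\bar D_t]-E_R\big([\bar D_t]\mid Y^{t-1}\big),\qquad q_t=1+\sum_{j\le t}H_j .$$
Then $q_t$ is an $R$-martingale with $|q_t-1|\le2T\eta$. Eventually $Q=q_TR$ is thus a probability law.

The difference $\bar D_t-H_t$ is the conditionally centered version of $\bar D_t-[\bar D_t]$. The event $\{\tau\ge t\}$ is determined by the seed and $Y^{t-1}$. Consequently
$$\mathbb E(L_\tau-q_\tau-X)^2=O(\rho/\eta)=o(\chi^2),\qquad \mathbb E|L_\tau-q_\tau|^3=O(\rho).$$
By (4) and (6),
$$\mathrm{KL}(w)=\mathbb E[q_\tau f(L_\tau/q_\tau)]\le\tfrac12J(w)+o(\chi^2)\le\tfrac12\,\mathcal C\,c(w)(1+o(1)).$$
By (5), the expected cost is at least $(2d/\mathcal C)(1-o(1))$. For a trial in the definition of $K_D$, the protocol $\bar w$ is its discontinuation protocol, so $\mathcal C$ can be replaced by $\mathcal C_D$.

*Upper bound.* Choose $w$ with $J(w)/c(w)\sim\mathcal C$, or a discontinuation protocol with $J(w)/c(w)\sim\mathcal C_D$. Then $J=J(w)\asymp\chi^2$. Put $g_t=[D_t]$ and
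$$\xi=\sum_t1\{\tau\ge t\}(g_t-\bar g_t).$$
This is computable from the patient's record, and $|\xi|\le2T\eta$. For every fixed outcome sequence its mean over the seed is zero. Moreover $\mathbb E(\xi-X)^2=o(\chi^2)$. By (6),
$$E_P\xi=\mathbb E[(L_\tau-1)\xi]\sim J,\qquad E_P\xi^2=\mathbb E\xi^2+O(\eta\chi^2)\sim J .$$

Fix $\alpha'\in(0,\alpha)$ and $\beta'\in(0,\beta)$, and put $\Lambda_+=(1-\beta')/\alpha'$ and $\Lambda_-=\beta'/(1-\alpha')$. Enrol patients until $M_k=\prod_{i\le k}(1+\xi_i)$ leaves $(\Lambda_-,\Lambda_+)$ or a deterministic cap is reached. Reject if $M_k\ge\Lambda_+$.

For a fixed outcome array, $M_k$ is a martingale with mean one, and its final value is at least $\Lambda'_-=(1-2T\eta)\Lambda_-$. The rejection probability is therefore at most $(1-\Lambda'_-)/(\Lambda_+-\Lambda'_-)$. This bound does not depend on the array and tends to $\alpha'$.

Under $P$, the increments of $\log M_k$ are independent and uniformly small, with mean asymptotic to $J/2$ and variance asymptotic to $J$. On the time scale $kJ$, the process converges to Brownian motion with drift $1/2$. Without the cap, the probability of an upper exit therefore tends to $1-\beta'$. Wald's identity gives
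$$\tfrac12J\cdot EN\to(1-\beta')\log\Lambda_++\beta'\log\Lambda_- .$$
A large enough cap changes the power by $o(1)$ and does not increase the cost. The expected cost is $EN\,c(w)(1+o(1))$. Letting $\alpha'\uparrow\alpha$ and $\beta'\uparrow\beta$ completes the proof. ∎

### The likelihood in model (2)

Given $\theta$, the first $k$ outcomes have inverse covariance matrix $I-\mathbf 1\mathbf 1^\top/(k+s)$. Suppose that $m$ of the $k$ periods are treated. The likelihood ratio of effect $\theta$ against effect $0$ is then $\exp(\theta S_k-\theta^2v_k/2)$, where
$$S_k=\sum_{t\le k}\Big(\frac m{k+s}-a_t\Big)Y_t,\qquad v_k=\frac{m(k-m+s)}{k+s}. \tag{8}$$
The formula also holds for adaptively chosen treatments. Note that
$$v_k\le\min\{m,\ k-m+s,\ (k+s)/4\}. \tag{9}$$

Let $\ell$ be this ratio for $\theta=\delta$ at a bounded stopping time, and let $v$ be the corresponding $v_k$. Let $P_0$ and $E_0$ refer to $\theta=0$. The ratio for $\theta=q\delta$ has mean one, so for $q>1$ and any constant $\bar v$,
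$$E_0[\ell^q;\ v\le\bar v]\le\exp\{q(q-1)\delta^2\bar v/2\}. \tag{10}$$

### Proof of Theorem 2

Centering reduces the second moments in (1), so $J(w)\le\mathbb E(L_\tau-1)^2$. A protocol is a mixture of regimes, and both this bound and $c(w)$ are linear in the mixture. Hence
$$\mathcal C\le\sup_\pi\frac{E_R(L^\pi_\tau-1)^2}{c(\pi)} .$$
The discontinuation protocol built on $\pi$ has $c\le c(\pi)$, with equality if $c_2$ is paid in both arms. By (7), $\mathcal C\le4\mathcal C_D$, and Theorem 1 gives the first assertion.

For the converse, take (2) with $\theta=\delta$ for all patients, and let $\delta\to0$. Then $\chi^2\asymp\delta^2$ and $\rho=O(\delta^3)$, so (W) holds. Relative to $R$, the bounds (9) and (10) apply with $m$ counting the untreated periods. By (7),
$$\mathcal C_D\le(1+o(1))\,\frac{\delta^2(T+s)}{16c_1}.$$

Now take a sequence $a$ with $T/2$ treated periods, and randomize equally between $a$ and $\mathbf 1-a$. Their difference has entries $\pm1$ and is orthogonal to $\mathbf 1$. Therefore
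$$J=\tfrac14E_R(L_T^a-L_T^{\mathbf 1-a})^2\sim\delta^2T/4 .$$
Theorem 1 gives $\liminf K_D/K\ge4T/(T+s)$.

If no patient changes treatment, then $v\le s$. With $Q=R$, (4) and (10) give $\mathrm{KL}(w)\le e^{\delta^2s}-1$. By (5), $\liminf K_0/K\ge T/(8s)$. It remains to choose $s$ small. ∎

### Proof of Theorem 3

We use local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6). It suffices to fix $H$ and a tolerance, and to construct tests within that tolerance along a further subsequence of any given subsequence. A diagonal argument then gives the statement.

Let $Z$ now denote a patient's record of $2T$ outcomes. Let $g_1(Z)$ and $g_0(Z)$ be the scores under discontinuation and continuation. Records under continuation are exchangeable, so $g_0$ can be taken symmetric. Let $g^+$ be the average of $g_1$ over all permutations of the outcomes, and put $g^-=g_1-g^+$.

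At $\vartheta=0$, the function $g^-$ is orthogonal to every symmetric function. Let $\Sigma_\pm$ be the covariance matrices of $g^\pm$, and choose versions of $g^\pm$ with values in their ranges.

*Step 1: simulating the competitor.* Take $n$ records from the discontinuation arm. When the competitor treats patient $i$, give it the next unread first-stage outcome of record $i$. When it assigns the control, give it the next unread second-stage outcome. With no carry-over this reproduces the trial exactly. Its rejection probability $\psi_n(Z_1,\dots,Z_n)$ thus has mean $\Pi_n(\vartheta)$.

At $\vartheta=0$, condition on the unordered outcomes of each record. Each value read is then uniform among the unread values of that record, whichever position is requested. The simulation has the same law as the trial run on an array shuffled in advance. Hence the conditional mean of $\psi_n$ is at most $\alpha$.

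*Step 2: a limiting test.* Along a subsequence, at $\vartheta=0$,
$$\Big(\psi_n,\ n^{-1/2}\sum_i g^+(Z_i),\ n^{-1/2}\sum_i g^-(Z_i)\Big)\Rightarrow(\psi,G^+,G^-),$$
where $G^\pm\sim N(0,\Sigma_\pm)$ are independent. Put $G=(G^+,G^-)$ and $\phi(G)=E(\psi\mid G)$.

The second coordinate is a function of the unordered outcomes, so Step 1 gives $E(\phi(G)\mid G^+)\le\alpha$. If $\sqrt n\,\vartheta_n\to u$, the third lemma gives
$$\Pi_n(\vartheta_n)\to E\phi(G^++\Sigma_+u,\ G^-+\Sigma_-u). \tag{11}$$

For $0<\lambda<1$ and $x$ in the support of $G$, put $\phi_\lambda(x)=E\phi(\lambda x+\sqrt{1-\lambda^2}\,G)$. This function is Lipschitz and satisfies
$$E\phi_\lambda(x^+,G^-)\le\alpha\quad\text{for every }x^+\text{ in the range of }\Sigma_+. \tag{12}$$
As $\lambda\to1$, it converges to $\phi$ in $L^2$ of the law of $G$. Fix $\lambda$ so that replacing $\phi$ by $\phi_\lambda$ changes the right side of (11) by less than the tolerance for all $|u|\le H$.

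*Step 3: the test for the RDD.* Let $C_i=1$ if patient $i$ is discontinued and $C_i=0$ otherwise. Define
$$W^+=n^{-1/2}\sum_{i\le2n}C_ig^+(Z_i),\qquad W^-=(4n)^{-1/2}\sum_{i\le4n}(2C_i-1)g^-(Z_i).$$
At $\vartheta=0$, we have $(W^+,W^-)\Rightarrow G$. The covariances of $W^\pm$ with the linear term $n^{-1/2}\sum_{i\le 4n} u^\top g_{C_i}(Z_i)$ of the log-likelihood ratio are $\Sigma_\pm u$. For $W^-$ this uses the orthogonality of $g^-$ and $g_0$. Under $\vartheta_n$, the pair therefore converges to the shifted vector in (11).

Call an outcome array *regular* if both of the following hold.

- The empirical second moment matrices of $(g^+,g^-)$, over the first $2n$ patients and over all $4n$, are within $\eta_n$ of their expectation at $\vartheta=0$.
- All $|g^\pm(Z_i)|$ are at most $\eta_n\sqrt n$.

If $\eta_n\to0$ slowly, the array is regular with probability tending to one at $\vartheta=0$. By contiguity the same holds at $\vartheta_n$. Reject with probability $\phi_\lambda(W^+,W^-)$ on regular arrays, and never otherwise. This gives the required power, uniformly in $|u|\le H$ by compactness.

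Finally, fix any sequence of regular arrays, so that only the coins are random. By Lindeberg's theorem,
$$(W^+-EW^+,\ W^-)\Rightarrow(G^+/\sqrt2,\ G^-).$$
The translates of $\phi_\lambda$ are uniformly bounded and Lipschitz. Hence (12) bounds the rejection probability by $\alpha+o(1)$, whatever the value of $EW^+$. The bound is uniform, since the sequence of arrays was arbitrary. Multiplying the test by a factor $1-o(1)$ gives level $\alpha$. ∎

### Proof of Theorem 4

Put
$$I_k=Y_k-\frac{\sum_{t<k}Y_t}{k-1+s},\qquad b_k=a_k-\frac{\sum_{t<k}a_t}{k-1+s},\qquad \sigma_k^2=\frac{k+s}{k-1+s}.$$
Given $\theta$ and the past, $I_k\sim N(-\theta b_k,\sigma_k^2)$. Comparison with (8) shows that
$$S_k-S_{k-1}=-b_kI_k/\sigma_k^2,\qquad v_k-v_{k-1}=b_k^2/\sigma_k^2 .$$

Let $B$ be a Brownian motion with drift $\theta$. A patient under any protocol can be generated by setting $S_k=B(v_k)$ and solving for $I_k$. When $b_k=0$, draw $I_k$ independently from $N(0,\sigma_k^2)$. Given $B$, this construction does not involve $\theta$.

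We run a real patient under $w'$ and a virtual patient under $w$, visit by visit, driven by the same $B$. The real patient stops when the virtual one does. Let $j$ be the number of treated periods before the virtual patient's first withdrawal, and give the real patient the three-phase schedule with $\nu=\max(j,\lceil s\rceil)$. This choice requires no knowledge of the future. It withdraws the agent only if the virtual patient has been withdrawn.

For $k\le j$ the two values of $v_k$ coincide. For $k>j$ the virtual patient has $m\in[j,k]$ treated periods, and the real patient has
$$m'=\min\Big\{k,\ \max\Big(j,\ \Big\lfloor\frac{k+\lceil s\rceil}2\Big\rfloor\Big)\Big\}.$$
In (8), $v_k$ is a concave quadratic in $m$ with its maximum at $(k+s)/2$. The integer part above is an integer nearest to that point. So $m'$ maximizes $v_k$ over the integers in $[j,k]$, and the real value $v'_k$ is at least the virtual value $v_k$.

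After the real visit $k$, the value $B(v'_k)$ is known. The value $B(v_k)$ can then be sampled from the Brownian bridge between the neighboring times already revealed. Its conditional law does not depend on $\theta$, because all these times were chosen from previously revealed values. This defines $w'$ and the reconstruction.

With $\nu=\lceil s\rceil$, the number $m'$ maximizes $v_k$ over all integers in $[0,k]$, and the same argument applies. ∎

### Proof of Theorem 5

*Lower bound.* Let $Q$ be the law of a non-responder. A patient's likelihood ratio is $1+\varepsilon(\ell-1)$. By (4), (9) and (10), for $1<q\le2$ and every protocol,
$$\mathrm{KL}(w)\le2C_q\,\varepsilon^q\exp\{q(q-1)\delta^2(T+s)/8\}=\varepsilon^{\,q-q(q-1)r+o(1)} .$$
The supremum of $q-q(q-1)r$ over $(1,2]$ is $\gamma(r)$. Now apply (5).

*Upper bound.* Let $h=\lfloor T/2\rfloor$, and let $\bar Y_1,\bar Y_2$ be the stage means. Put $U=\bar Y_2-\bar Y_1$ and $M=(\bar Y_1+\bar Y_2)/2$. Given $\theta$ and the arm, these are independent Gaussian variables. The variance of $U$ is $2/h$, and its mean is $\delta$ for a discontinued responder and $0$ otherwise. The mean of $M$ is bounded and its variance tends to $1/s$.

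Eligibility has probability at least $1/2$. The event of being eligible and reaching the endpoint is
$$\{x\delta-U/2<M\le U/2\}. \tag{13}$$
It implies $U>x\delta$. Except for discontinued responders, its probability is therefore at most $e^{-x^2\delta^2h/4}=\varepsilon^{rx^2+o(1)}$.

The event contains $\{U>x\delta+2/h,\ |M-x\delta/2|<1/h\}$. For a discontinued responder and $x\ge1$, its probability is thus at least $\varepsilon^{r(x-1)^2+o(1)}$. Non-responders contribute equally to the two arms, so
$$p_0\le\varepsilon^{rx^2+o(1)},\qquad p_1-p_0\ge\varepsilon^{1+r(x-1)^2+o(1)} .$$

By Lemma B, a sample size $\varepsilon^{-e+o(1)}$ suffices, where
$$e=\max\{2+2r(x-1)^2-rx^2,\ 1+r(x-1)^2\}.$$
For the stated $x$, this equals $\gamma(r)$. Each patient costs $O(\log(1/\varepsilon))$. ∎

### Proof of Theorem 6

Again $Q$ is the law of a non-responder.

*Step 1: no change of treatment.* Here $v\le s$, so (4) and (10) give $\mathrm{KL}(w)\le\varepsilon^2e^{\delta^2s}$. By (5), $K_0\ge c\,\varepsilon^{-2}$ for some $c>0$. A two-arm trial with one visit and endpoint $\{Y_1>0\}$ has $p_1-p_0\asymp\varepsilon$. Lemma B gives the matching upper bound.

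*Step 2: the constant $\kappa$.* Clearly $\kappa\ge c_1$. By Theorem 4, three-phase protocols suffice in (3).

Consider pairs of periods, one on the agent and one off it. The off-minus-on differences $U_j$ are independent $N(\theta,2)$ variables, and given $\theta$ they are independent of all earlier outcomes. Let $w_z$ observe such pairs until $\sum_j(U_j-\delta/2)<-z$. A non-responder has expected cost $O(1+z)$. By the exponential martingale bound, a responder is never stopped with probability at least $1-e^{-\delta z/2}$. Hence $\kappa<\infty$.

Put $\kappa_h=\inf_wc_0(w)/P_1^w(\tau\ge h)$. Given $w$, let a patient who reaches visit $h$ continue with $w_{\sqrt h}$. Since $P_0(\tau\ge h)\le c_0(w)/(c_3h)$, the new cost is at most $c_0(w)(1+O(h^{-1/2}))$. A responder is never stopped with probability at least $P^w_1(\tau\ge h)(1-e^{-\delta\sqrt h/2})$. Therefore
$$\liminf_{h\to\infty}\kappa_h\ge\kappa. \tag{14}$$

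*Step 3: a general lower bound.* Consider either all protocols or those with at most one change. Let $\mathcal E$ be an event determined by a patient's first $h$ visits, which requires that visit $h$ takes place. Call the record *cut* at visit $h$ if $\mathcal E$ occurs. Suppose that every protocol in the class satisfies:

- (a) $e^{\delta^2v_k}\le C\varepsilon^{-1/4}$ up to the cut, and at all visits if there is no cut;
- (b) $P^w_1(\mathcal E)\le c_0(w)/\lambda$.

We claim that a trial in the class, with level $\alpha$, power at least $1-\beta$ and expected cost $\Gamma\le\varepsilon^{-5/4}$, satisfies
$$1-\alpha-\beta\le\frac{\varepsilon\,\Gamma}{(1-\varepsilon)\lambda}+o(1). \tag{15}$$

Abort the trial, without rejecting, if it tries to enrol more than $\varepsilon^{-3/2}$ patients. By Markov's inequality this loses $o(1)$ in power. By Lemma A and (b), the probability that some responder is cut is at most
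$$EN\cdot\varepsilon P_1^{\bar w}(\mathcal E)\le\frac{\varepsilon\,EN\,c_0(\bar w)}{\lambda}\le\frac{\varepsilon\,\Gamma}{(1-\varepsilon)\lambda}.$$

Let $P'$ be the model in which a responder's outcomes after the cut follow the conditional laws of $Q$ given the past. The trials under $P$ and $P'$ can be coupled to agree unless a responder is cut.

Under $P'$ a patient's likelihood ratio is $1+\varepsilon(\ell-1)$, with $\ell$ stopped at the cut. By (4), (10) and (a), its divergence from $Q$ is $O(\varepsilon^{7/4})$. By Lemma A the whole trial has divergence $O(\varepsilon^{1/4})$. Pinsker's inequality shows that it rejects under $P'$ with probability at most $\alpha+o(1)$. This proves (15). Trials with $\Gamma>\varepsilon^{-5/4}$ already satisfy the lower bounds sought below.

*Step 4: one change of treatment.* Take $h=\lfloor\log(1/\varepsilon)/(4\delta^2)\rfloor$. Let $\mathcal E$ be the event that the first $h$ periods take place and all have the same treatment.

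Up to a cut, $v_k\le s$. If there is no cut, the initial treatment lasts fewer than $h$ periods and never returns, so (9) gives $v_k\le h+s$. Thus (a) holds.

For any $q>1$, Hölder's inequality and (10) give $P_1(\mathcal E)\le C'_qP_0(\mathcal E)^{1-1/q}$. Also
$$c_0(w)\ge c_1+c_3hP_0(\mathcal E)\ge c_1^{1/q}\big(c_3hP_0(\mathcal E)\big)^{1-1/q}.$$
So (b) holds with $\lambda$ a constant multiple of $h^{1-1/q}$. Since $q$ is arbitrary, (15) gives $K_1\ge\varepsilon^{-1}(\log(1/\varepsilon))^{1-o(1)}$.

For the upper bound, use the design in the proof of Theorem 5 with $r=5$ and $x=1/2$. Then $p_0\le\varepsilon^{5/4+o(1)}$. For a discontinued responder $U\to\delta$ in probability, so the probability of (13) stays bounded away from zero. By Lemma B, $O(1/\varepsilon)$ patients suffice, at total cost $O(\varepsilon^{-1}\log(1/\varepsilon))$.

*Step 5: unrestricted trials.* For fixed $h$, take $\mathcal E=\{\tau\ge h\}$. Then (a) holds, and (b) holds with $\lambda=\kappa_h$. By (15) and (14),
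$$\liminf\varepsilon K\ge(1-\alpha-\beta)\kappa .$$

For the converse, fix a three-phase protocol $w$ with $c_0(w)<\infty$ and $p=P_1^w(\tau=\infty)>0$. Put $h=\lceil\varepsilon^{-1/2}\rceil$. Enrol at most $\varepsilon^{-2}$ patients, one after another, and follow $w$ up to visit $h$.

A patient who reaches visit $h$ receives $h$ further pairs of periods. In each pair a fair coin selects the treated period. With $U_j$ the off-minus-on differences, stop the trial and reject if
$$\sum_{j\le h}U_j>\Big(6\log(1/\varepsilon)\sum_{j\le h}U_j^2\Big)^{1/2}.$$

For fixed outcomes the signs of the $U_j$ are independent and fair. By Hoeffding's inequality the displayed event has probability at most $\varepsilon^3$, so the trial has level $\varepsilon$.

A responder who reaches this stage causes rejection with probability tending to one. Each enrolment therefore leads to rejection with probability at least $\varepsilon p(1-o(1))$, and the power tends to one.

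Since $c_3>0$, we have $E_0\tau<\infty$ and hence $hP_0(\tau\ge h)\to0$. The expected cost of a patient is at most
$$c_0(w)+(c_2+2c_3h)P_0(\tau\ge h)+O(\varepsilon h)=c_0(w)+o(1).$$
By Wald's identity, the expected cost of this trial is at most $(c_0(w)+o(1))/(\varepsilon p)$.

Finally, reject at once with probability $\alpha-\varepsilon$, run this trial with a suitable probability $1-\alpha-\beta+o(1)$, and otherwise stop without rejecting. The result has level $\alpha$ and power $1-\beta$. Letting $c_0(w)/p$ approach $\kappa$ completes the proof. ∎
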